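\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\bu}{\mathbf u}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\td}{\tilde d}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\ }

\title{\bf Sparse optimal control of interfaces in singular Allen--Cahn systems with dynamic boundary conditions: the sharp interface limit and a decay law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study the $L^1$-penalized optimal control of a three-dimensional Allen--Cahn system with symmetric potentials of logarithmic type and dynamic boundary conditions, in a container of size $L$ and over a time of order $L^2$. The task is to track, from matching initial data, a diffuse interface along a smooth closed surface that stays away from the wall and does not move by mean curvature. For a fixed sparsity parameter $\alpha$, we determine the limits, as $L\to\infty$, of the rescaled minimal cost and of the rescaled globally optimal controls. These controls push the interface at its mid-surface. Pushing ceases to be optimal for large $\alpha$. If the box constraints are wide enough and $(\ln L)^6\le\alpha\le L^\gamma$, with a small $\gamma>0$, then the minimal cost has the exact order $L^3\alpha^{3/4}(\ln L)^{1/4}$, and the $L^1$ norm of every globally optimal control has the exact order $L^3(\ln L/\alpha)^{1/4}$. The upper bound is attained by isolated bursts that create thin films and let curvature fill the space behind them. The lower bound holds for all admissible controls.\\[2mm]
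{\bf Key words:} Allen--Cahn equation, singular potential, dynamic boundary condition, optimal control, sparsity, sharp interface limit, scaling law.\\[2mm]
{\bf AMS (MOS) Subject Classification:} 35B25, 35K57, 49J20, 49J45, 53E10.
\end{abstract}

\section{Introduction}

Let $\Omega_1\subset\R^3$ be a bounded domain with smooth boundary, and let $T_1>0$. For a large parameter $L$, we put
\[
\Omega:=L\Omega_1,\quad \Gamma:=\partial\Omega,\quad T:=L^2T_1,\quad Q:=\Omega\times(0,T),\quad \Sigma:=\Gamma\times(0,T).
\]
With the outward normal derivative $\partial_{\bf n}$ and the Laplace--Beltrami operator $\Delta_\Gamma$, the state system reads
\begin{align}
&\dt y-\Delta y+f'(y)=u&&\text{in }Q,\label{s1}\\
&\dt y_\Gamma-\Delta_\Gamma y_\Gamma+\partial_{\bf n}y+f_\Gamma'(y_\Gamma)=u_\Gamma,\quad y_\Gamma=y_{|\Gamma}&&\text{on }\Sigma,\label{s2}\\
&y(0)=y_0\ \text{ in }\Omega,\qquad y_\Gamma(0)=y_{0|\Gamma}\ \text{ on }\Gamma.\label{s3}
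\end{align}
Here $y$ is a nonconserved order parameter and $\bu=(u,u_\Gamma)$ is the control. The functions $f,f_\Gamma$ are even double well potentials with the common wells $\pm m$. Up to an additive constant, the main example is
\begin{equation}\label{flog}
f(r)=c_1\bigl((1+r)\ln(1+r)+(1-r)\ln(1-r)\bigr)-c_2r^2,\qquad 0<c_1<c_2 .
\end{equation}
Interfaces between the two phases have a width of order one. Hence $L\to\infty$ is the sharp interface limit in the diffusive scaling, in which uncontrolled interfaces move by mean curvature.

We want to make an interface follow a different motion. The target is $y_Q=q(d)$, where $q$ is the one-dimensional transition profile and $d$ is a truncated signed distance to a prescribed smooth moving surface inside $\Omega$. We start from $y_0=y_Q(0)$ and introduce the tracking error and the mass of the control,
\[
E(\bu):=\iint_Q|y-y_Q|^2+\iint_\Sigma|y_\Gamma-y_Q|^2,\qquad M(\bu):=\iint_Q|u|+\iint_\Sigma|u_\Gamma| .
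\]
For fixed $\nu,\rho>0$ and a sparsity parameter $\alpha>0$, the cost functional and the admissible set are
\begin{align*}
\cJ(\bu)&:=\frac12E(\bu)+\frac\nu2\iint_Q|u|^2+\frac\nu2\iint_\Sigma|u_\Gamma|^2+\alpha M(\bu),\\
\Uad&:=\{\bu\in L^\infty(Q)\times L^\infty(\Sigma):\ |u|\le\rho,\ |u_\Gamma|\le\rho\ \text{ a.e.}\},
\end{align*}
and we consider the following problem.

\medskip\noindent
{\bf (CP)}\quad Minimize $\cJ(\bu)$ over $\bu\in\Uad$, where $(y,y_\Gamma)$ solves \eqref{s1}--\eqref{s3}.

\medskip
Well-posedness of the state system is due to Calatroni and Colli \cite{CC}, and its optimal control was first studied by Colli and Sprekels \cite{CS}. The use of $L^1$ costs in the control of partial differential equations goes back to Stadler \cite{St}; see \cite{CRT} for reaction-diffusion systems. Sprekels and Tr\"oltzsch \cite{ST} proved first- and second-order optimality conditions for a class of sparse problems that contains {\bf (CP)}. Such conditions are local, and they describe a control in terms of its unknown adjoint state. In \cite[Sect.~4.2]{ST}, the authors expect optimal controls to become sparser as $\alpha$ grows, but consider a quantitative statement hardly attainable. They show, under suitable assumptions, that optimal controls vanish for sufficiently large $\alpha$.

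For the quadratic cost, the sharp interface limit is the subject of the theory of the Allen--Cahn action, developed by Kohn, Otto, Reznikoff and Vanden-Eijnden \cite{KORV} and by Mugnai and R\"oger \cite{MR}. The competition between moving an interface and nucleating new ones originates there. Computations in \cite{BF} show optimal controls acting mainly on the interfaces. An $L^1$ cost for fronts was studied by Bressan, Chiri and Salehi \cite{BCS}. They work in the hyperbolic scaling, where curvature disappears, and derive an effort function from traveling waves. Bianchini and Trifone \cite{BT} have shown that this function may lack the structural properties assumed in that theory. We know of no earlier sharp interface limit for an $L^1$ cost in the diffusive scaling, and of no sharp rate in $\alpha$ for optimal controls of a phase field system.

We prove one result of each kind, for \emph{globally} optimal controls and under the assumptions of Section~2. Let $\cS_1$ be the unscaled moving surface, and let $b_1\not\equiv0$ be its normal velocity minus the velocity of mean curvature flow. For fixed $\alpha$, Theorem~\ref{T1} gives
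\begin{equation}\label{law1}
\lim_{L\to\infty}L^{-3}\min\cJ=\alpha\,c_f\iint_{\cS_1}|b_1|
\end{equation}
with an explicit constant $c_f$. It also identifies the limit of the optimal controls, whose mass concentrates in a layer that is thin even compared with the diffuse interface. If $\rho$ is large enough and $(\ln L)^6\le\alpha\le L^\gamma$, with a small $\gamma>0$, then Theorem~\ref{T3} gives instead
\begin{equation}\label{law2}
\min\cJ\asymp L^3\alpha^{3/4}(\ln L)^{1/4},\qquad M(\bu^*)\asymp L^3\Bigl(\frac{\ln L}{\alpha}\Bigr)^{1/4}
\end{equation}
for every optimal control $\bu^*$. Thus the same interface motion is produced with a vanishing fraction of the mass that \eqref{law1} requires. The upper bounds in \eqref{law2} hold already for $\ln L\le\alpha\le L^\gamma$.

The mechanism is the following. Pushing an interface costs an amount proportional to the swept volume. Alternatively, the control can create a thin film of diameter $s$ in front of the interface, at the cost $s^2$. The enclosed cavity then collapses by itself, and a volume $s^3$ is gained. The resulting bump spreads like a two-dimensional heat kernel and causes the tracking error $s^6\ln L$. Since $L^3/s^3$ such bursts are needed, the total cost is $L^3(\alpha/s+s^3\ln L)$, and minimization over $s\ge1$ suggests both laws. There are two main difficulties. A film of bounded thickness collapses too quickly, so we have to thicken films indefinitely at a bounded cost per unit area. We also have to show that no other control does better.

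The paper is organized as follows. Section~2 contains the assumptions and estimates for the state system that are uniform in $L$. In Section~3, we construct controls of small mass. Section~4 contains the sharp interface limit, the lower bound and the decay law. Three auxiliary results are proved in an appendix.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend on the fixed data, but not on $L$, $\alpha$, the control, or the length scales $s,\ell,\vartheta$ used below. We write $A\asymp B$ for $cB\le A\le CB$. The parameter $L$ is always large, and $o(\cdot)$ refers to $L\to\infty$. Points of $\R^3$ are written as $x=(x',x_3)$, and $B_r(x)$ is an open ball, with $B_r:=B_r(0)$. Finally, $\chi_0:[0,\infty)\to[0,1]$ is a smooth function that equals $1$ on $[0,2]$ and $0$ on $[4,\infty)$.

\section{General assumptions and the state system}

The first two of the following assumptions are always in force. The third is used only where it is mentioned.
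\begin{description}
\item[(A1)] $f,f_\Gamma\in C^0[-1,1]\cap C^\infty(-1,1)$ are even. Each has a negative second derivative at $0$, a nonnegative third derivative on $(0,1)$, and a first derivative that tends to $+\infty$ as $r\nearrow1$. Both attain the minimal value $0$ at the same points $\pm m$, and $|f'|\le C(1+|f_\Gamma'|)$.
\item[(A2)] $S_1(t)$, $t\in[0,T_1]$, is a smooth family of closed embedded surfaces, each bounding an open set compactly contained in $\Omega_1$. The function $d_1$ is a smooth truncation of the signed distance to $S_1(t)$, positive inside. Precisely, for a small $r_0>0$, it equals the signed distance in the $r_0$-neighborhood of $S_1(t)$, satisfies $|d_1|\ge r_0$ elsewhere and $|\nabla d_1|\le1$ everywhere, and is constant near $\partial\Omega_1\times[0,T_1]$. The function $b_1:=\dt d_1-\Delta d_1$ does not vanish identically on $\cS_1:=\{d_1=0\}$.
\item[(A3)] $\rho\ge2\lambda m$, where $\lambda:=\max\{f''(m),f''_\Gamma(m)\}$.
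\end{description}

\begin{remark}
Assumption {\bf (A1)} holds if $f$ is the normalized potential \eqref{flog} and $f_\Gamma$ is a positive multiple of $f$. It implies that $f''(m)>0$. Assumption {\bf (A3)} makes the controls strong enough to nucleate a phase. The interface does not meet the wall, so contact lines are not treated here.
\end{remark}

Let $g(r):=\operatorname{sign}(m-|r|)\sqrt{2f(r)}$, which is smooth on $(-1,1)$. We have $g''=(2ff''-f'^2)/g^3$, and the numerator vanishes at $m$ and has the derivative $2ff'''\ge0$ on $(0,1)$. Hence $g$ is concave, and $g''(0)<0$. The profile $q$ is the solution of $q'=g(q)$, $q(0)=0$. It is odd, satisfies $q''=f'(q)$, and tends to $\pm m$ exponentially fast, with exponentially decaying derivatives. Moreover, $q'$ has a strict maximum at $0$. We put
\[
\sigma:=\int_\R q'^2=\int_{-m}^m\sqrt{2f},\qquad c_f:=\frac{\sigma}{q'(0)}=\frac{\sigma}{\sqrt{2f(0)}} .
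\]
Next, we define
\[
d(x,t):=L\,d_1(x/L,t/L^2),\qquad b:=\dt d-\Delta d,\qquad y_Q:=q(d),\qquad y_0:=y_Q(0),
\]
as well as $\cS:=\{d=0\}$ and the tube $D:=\{|d|<r_0L/2\}$. Integrals over $\cS$ and $\cS_1$ are taken with respect to area and time. Thus $\cS$ has a measure of order $L^4$, and $|b|\le C/L$. In $D$, we use the projection $\Pi:=x-d\nabla d$ onto the surface and the derivative $\partial_d:=\nabla d\cdot\nabla$.

\begin{theorem}[{\cite[Thm.~2.1, Lem.~2.3]{CS}, \cite[Thms.~2.2, 4.2]{ST}}]
For every $\bu\in\Uad$, the system \eqref{s1}--\eqref{s3} has a unique solution such that
\[
y\in H^1(0,T;L^2(\Omega))\cap C^0([0,T];H^1(\Omega))\cap L^2(0,T;H^2(\Omega))
\]
and $y_\Gamma$ has the same regularity on $\Gamma$. There is some $r_+<1$ such that $|y|,|y_\Gamma|\le r_+$ for all $\bu\in\Uad$. Problem {\bf (CP)} has a solution.
\end{theorem}

The bound $r_+$ comes from a comparison with constants. Any $r_+$ with $f'(r_+),f'_\Gamma(r_+)\ge\rho$ will do, so it is independent of $L$. With a state $y$ we associate
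\begin{gather*}
z:=y-y_Q,\qquad e:=\tfrac12|\nabla y|^2+f(y),\qquad \xi:=\tfrac12|\nabla y|^2-f(y),\qquad w:=\Delta y-f'(y),\\
a:=|\dt y|^2+w^2+|u|+\xi^+,\qquad Z^2:=\iint_Q(z^2+|\nabla z|^2).
\end{gather*}
We have $\dt y=w+u$ and
\begin{equation}\label{stress}
w\nabla y=\operatorname{div}(\nabla y\otimes\nabla y-eI).
\end{equation}
This yields the localized energy identity (cf.\ \cite{Il,MR}): for smooth $\Phi$ with compact spatial support in $\Omega$,
\begin{equation}\label{brakke}
\frac{d}{dt}\int_\Omega\Phi e=\int_\Omega\Bigl((\dt\Phi-\Delta\Phi)e+\nabla^2\Phi(\nabla y,\nabla y)-\Phi\,w\,\dt y-u\nabla y\cdot\nabla\Phi\Bigr).
\end{equation}
The bound for $\xi^+$ in the next lemma is an $L^1$ version of the gradient estimates of Modica \cite{Mo} and Ilmanen \cite{Il}.

\begin{lemma}\label{basic}
For every $\bu\in\Uad$, the state is Lipschitz continuous in $x$ and H\"older continuous in $t$ on $\{|d|<r_0L\}$, with uniform constants. Moreover,
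\begin{equation}\label{apriori}
\iint_Da\le C(M+L^2),\qquad Z^2\le C(E+M+L^2).
\end{equation}
\end{lemma}

\begin{proof}
The target satisfies \eqref{s1} with the right-hand side $q'(d)b+O(e^{-cL})$, whose squared $L^2$ norm is $O(L^2)$. It satisfies \eqref{s2} with a right-hand side $O(e^{-cL})$. Hence $\dt z-\Delta z$ is bounded and $z(0)=0$, and interior parabolic estimates give the first claim. Testing the system for $z$ by $z$, and using $u^2\le\rho|u|$ and $u_\Gamma^2\le\rho|u_\Gamma|$, we obtain the bound for $Z$. The initial energy is $O(L^2)$. Testing the state system by $\dt y$ therefore gives the bound for $|\dt y|^2$, and thus for $w^2$.

To estimate $\xi^+$, let $v$ solve $\dt v-\Delta v+v=u1_Q$ in $\R^3\times(0,T)$ with $v(0)=0$. Then $\|\nabla v\|_{L^\infty}\le C$ and $\|\nabla v\|_{L^1}\le CM$. The field $X:=\nabla(y-v)$ satisfies
\[
(\dt-\Delta)X=-f''(y)X+(1-f''(y))\nabla v ,
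\]
while $(\dt-\Delta)g(y)=g'(y)(u-f'(y))-g''(y)|\nabla y|^2$. Put $p:=|X|-g(y)$. Kato's inequality and the relations $f'=gg'$, $f''=g'^2+gg''$ show that, in $\{|d|<r_0L\}$,
\[
(\dt-\Delta)p\le-\bigl(g'(y)^2+|g''(y)|\,|X|\bigr)p+C(|u|+|\nabla v|).
\]
On $\{p>0\}$, the bracket is at least $g'^2+|g''|g^+\ge c$, because $g'$ vanishes only at $0$. Hence $(\dt-\Delta+c)p^+\le C(|u|+|\nabla v|)$. Moreover, $p^+$ is bounded, and $p^+(0)=0$ since $|\nabla d|\le1$. We test by $\chi^8$, where $\chi$ is a cutoff function of $d/L$ that equals $1$ on $D$. As $|(\dt+\Delta)\chi^8|\le\frac c2\chi^8+CL^{-8}$, we find that $\iint_Dp^+\le C(M+1)$. Finally, $\xi^+\le C(p^++|\nabla v|)$.
\end{proof}

\section{Construction of controls with small mass}

We obtain controls from pairs of approximate sub- and supersolutions. Put $N(r):=\lambda r-f'(r)$ for $|r|\le m$ and $N(r):=\pm\lambda m$ for $\pm r\ge m$, and define $N_\Gamma$ in the same way from $f_\Gamma$. These functions are odd, nondecreasing and Lipschitz continuous. Let
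\[
\cL v:=\dt v-\Delta v+\lambda v,\qquad \cP v:=\cL v-N(v).
\]
For $|v|\le m$, this is the Allen--Cahn operator. We say that a bounded function $v$ has \emph{lower defect} at most $A$ if $\cP v\le\mu$ in the sense of distributions for a nonnegative measure $\mu$ of mass at most $A$. The \emph{upper defect} is defined likewise by $\cP v\ge-\mu$.

\begin{lemma}\label{realize}
Suppose that {\bf (A3)} holds. Let $v^-\le v^+$ be bounded functions on $Q$ that coincide with $y_Q$ near $\Sigma$ and near $t=0$. If the lower defect of $v^-$ and the upper defect of $v^+$ are at most $A$, where $A\ge1$, then there is some $\bu\in\Uad$ such that
\[
M(\bu)\le CA,\qquad E(\bu)\le CA+C\iint_Q\bigl(|v^--y_Q|^2+|v^+-y_Q|^2\bigr).
\]
\end{lemma}

\begin{proof}
Writing $\hat y:=\max\{v^-,\min\{y,v^+\}\}$, we solve
\[
\cL y=N(\hat y)\ \text{ in }Q,\qquad \dt y_\Gamma-\Delta_\Gamma y_\Gamma+\partial_{\bf n}y+\lambda y_\Gamma=N_\Gamma(\hat y)\ \text{ on }\Sigma,
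\]
with $y_\Gamma=y_{|\Gamma}$ and \eqref{s3}. This is a Lipschitz perturbation of the linear problem in \cite[Thm.~2.2]{CS}, so it has a strong solution. The maximum principle gives $|y|\le m$. Thus $y$ is the state for $u:=N(\hat y)-N(y)$ and $u_\Gamma:=N_\Gamma(\hat y)-N_\Gamma(y_\Gamma)$. These controls are bounded by $2\lambda m$ and by $C|y-\hat y|$.

Since $N(\hat y)\ge N(v^-)$, we have $\cL(v^--y)\le\mu$, and the corresponding boundary expression is $O(e^{-cL})$. We test by solutions of the backward linear problem with zero terminal data and smooth right-hand sides with values in $[0,1]$. These solutions take values in $[0,1/\lambda]$. It follows that the $L^1$ norms of $(v^--y)^+$ on $Q$ and $\Sigma$ are at most $CA$. The same holds for $(y-v^+)^+$, and hence for $y-\hat y$. It remains to note that $|y-y_Q|^2\le C|y-\hat y|+2|\hat y-y_Q|^2$.
\end{proof}

As in the barrier proofs of convergence to mean curvature flow \cite{Ch,ESS}, our building blocks are profiles of distance functions. For large $\ell$, let $q_\ell$ be smooth, odd and nondecreasing, with $q_\ell(r)=m$ for $r\ge\ell$, and such that $q_\ell-q=O(e^{-c\ell})$ in $C^2(\R)\cap L^1(\R)$. We use the following rules in two or three space dimensions.

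\begin{description}
\item[(R1)] A jump at time $t$ contributes $\int(v(t+)-v(t-))^+$ to the lower defect and $\int(v(t+)-v(t-))^-$ to the upper defect.
\item[(R2)] The lower defect of a maximum is at most the sum of the lower defects, by Kato's inequality.
\item[(R3)] If $v_1,v_2\le m$, then $\cP(v_1+v_2-m)\le\cP v_1+\cP v_2+C\min\{m-v_1,m-v_2\}$, because $N$ is Lipschitz continuous.
\item[(R4)] Let $\td$ be the signed distance to a smooth moving hypersurface with principal curvatures $\kappa_i$ and a tubular neighborhood of radius $6\ell$. If $\tilde b$ is the value of $(\dt-\Delta)\td$ at the foot point, then
\[
(\dt-\Delta)\td=\tilde b+\td\sum_i\frac{\kappa_i^2}{1-\kappa_i\td}.
\]
Hence both defects of $q_\ell(\td)$, and the lower defect of $q_\ell(2\ell-\td)$, are bounded by the integral of $C(|\tilde b|+\sum\kappa_i^2+e^{-c\ell})$ over the moving hypersurface. For the second function, the curvature term has the favorable sign.
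\item[(R5)] The shrinking cavity $O_r$ is defined by $O_r(x,t):=q_\ell(|x|-\sqrt{r^2-t})$ for $0\le t<r^2-4\ell^2$ and by $O_r:=m$ afterwards. Its lower defect is at most $C\ell^3+Cr^5e^{-c\ell}$. Indeed, its radius $R$ decreases at the speed $1/(2R)$, which is at most $1/|x|$ in the transition layer.
\end{description}

The next lemma shows that a flat interface can be advanced by an arbitrary distance at a bounded cost per unit area. Each stage doubles the distance by means of widely spaced cavities.

\begin{lemma}\label{advance}
Fix a large constant $\vartheta_0$, and put $\vartheta_i:=2^i\vartheta_0$, $\tau_0:=0$ and $\tau_{i+1}:=\tau_i+\vartheta_i^{18}$. There is a function $W(x_1,x_3,t)$, $t>0$, with values in $[-m,m]$ and $|\nabla W|\le C$, that has the following properties in each stage $\tau_i<t<\tau_{i+1}$.
\begin{enumerate}
\item[(i)] $W=m$ for $x_3\le\vartheta_i/2$, and $W=-m$ for $x_3\ge C\vartheta_i^3$.
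\item[(ii)] $W$ has the period $\vartheta_i^9$ in $x_1$. Its lower defect per period, including the jump at $\tau_i$ if $i\ge1$, is at most $C\vartheta_i^8$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct each stage so that it ends with $W=m$ on $\{x_3\le\vartheta_{i+1}\}$. Write $\vartheta=\vartheta_i$ and $\ell=\vartheta/8$, and count time from $\tau_i$. Let $h$ be the $\vartheta^9$-periodic solution of $\dt h=\partial_1^2h$ whose initial value is $7\ell+2\vartheta^3\chi(x_1/\vartheta^7)$ for $|x_1|\le\vartheta^9/2$. Here $\chi\ge0$ is smooth and supported in $(-1,1)$, with $\int\chi=1$. Then
\[
7\ell\le h\le C\vartheta^3,\qquad|\partial_1h|\le C\vartheta^{-4},\qquad|\partial_1^2h|\le C\vartheta^{-11}.
\]
At the time $\vartheta^{18}$, the periodic heat kernel exceeds $0.99\,\vartheta^{-9}$, so that $h\ge2\vartheta+\ell$. Let $\td$ be the signed distance to the graph $x_3=h$, positive below it. Let $O$ be the periodic array of the planar cavities $O_{3\vartheta^7}$ centered at the points $(j\vartheta^9,0)$, $j\in\mathbb Z$. We set
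\[
W:=q_\ell(\td)+\max\{q_\ell(2\ell-\td),\,q_\ell(5\ell-x_3),\,O\}-m .
\]
At every point, one of the first two summands equals $m$. Thus $W$ is their minimum, the error term in (R3) vanishes, and (i) holds. After the time $9\vartheta^{14}$ we have $O=m$. Hence the stage ends with $W=q_\ell(\td)=m$ on $\{x_3\le2\vartheta\}$.

On the graph, $|\tilde b|\le C|\partial_1h|^2|\partial_1^2h|\le C\vartheta^{-19}$. By (R2)--(R5), the lower defect per period in the open time interval is at most $C\vartheta^{9+18-19}=C\vartheta^8$. The initial jump is nonpositive on $\{x_3\le\vartheta\}$, by the preceding stage. If $x_3>\vartheta$ and $W>-m$ at the initial time, then $\td>-\ell$. The point then lies within the distance $2\vartheta^7$ of one of the centers, where $O=-m$, and consequently $\td<3\ell$. The set of these points has area at most $C\ell\vartheta^7$ per period, which proves (ii).
\end{proof}

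We now construct a single burst. It raises the flat interface $Y_0:=q(-x_3)$ by a volume of order $s^3$ at a cost of order $s^2$. The final shape is known exactly, which will allow us to superpose many bursts.

\begin{lemma}\label{burst}
There is some $s_0$ such that, for every $s\ge s_0$, the following objects exist.
\begin{enumerate}
\item[(i)] A smooth radial function $\eta\ge0$ on $\R^2$, supported in $\{|x'|\le4s^3\}$, with
\[
\|\eta\|_{C^2}\le s,\qquad V:=\int\eta\asymp s^3,\qquad\int\eta^2\le Cs^2 .
\]
\item[(ii)] Functions $G^-\le G^+$ that vanish outside $\cC:=B_{5s^3}\times(-2s^4,0)$, satisfy $|G^\pm|\le C$ and $\iint|G^\pm|^2\le Cs^6\ln s$, and obey
\begin{equation}\label{bursteq}
\mp\Bigl(\cL G^\pm-N(Y_0+G^\pm)+N(Y_0)+\bigl(q(\eta-x_3)-Y_0\bigr)\otimes\delta_{t=0}\Bigr)\le\mu_0\quad\text{in }\R^4,
\end{equation}
with a nonnegative measure $\mu_0$ of mass at most $Cs^2$.
\end{enumerate}
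\end{lemma}

\begin{proof}
\step{Step 1: a spreading bump}
Consider the mean curvature flow of graphs over $\R^2$,
\[
\dt H=\Delta H-\frac{\nabla^2H(\nabla H,\nabla H)}{1+|\nabla H|^2},\qquad H(0)=\varepsilon\chi,
\]
where $\chi\ge0$ is smooth, radial and supported in the unit disc, with $\int\chi=1$. Since $W^{5,2}(\R^2)$ is an algebra, the contraction principle gives, for small $\varepsilon$, a global radial solution with
\[
\|\nabla H\|_{L^\infty(0,\infty;W^{5,2})}+\|\nabla^2H\|_{L^2(0,\infty;W^{5,2})}\le C\varepsilon .
\]
Comparison with constants and with exponentials of linear functions shows that $0\le H\le C\varepsilon$ and $H\le Ce^{t-|x'|}$. Testing by $H$ yields $\frac d{dt}\|H\|_2^2\le-\|\nabla H\|_2^2$. The nonlinear term therefore has a space-time $L^1$ norm $O(\varepsilon^3)$, and $\int H(t)=\varepsilon+O(\varepsilon^3)$. We fix a small $\varepsilon$. Nash's inequality $\|H\|_2^4\le C\|\nabla H\|_2^2\|H\|_1^2$ then gives $\|H(t)\|_2^2\le C/(1+t)$.

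For $0\le t\le s^4$, put
\[
h(x',t):=\chi_0(|x'|/s^3)\,s\,H(x'/s,t/s^2),\qquad\eta:=h(\cdot,s^4).
\]
Then (i) holds, and
\begin{equation}\label{hb}
\iint|\nabla^2h|^2\le Cs^2,\qquad\sup_t\int|\nabla h|^2\le Cs^2,\qquad\iint h^2\le Cs^6\ln s .
\end{equation}
Where the cutoff acts, $H$ is $O(e^{-cs})$, and by interpolation so are its first and second derivatives. Hence $\tilde b=O(e^{-cs})$ on the graph of $h$.

Let $\td$ be the signed distance to this graph, positive below it, and let $\ell:=s^{1/50}$. For $|\td|\le\ell$, we have $h-x_3=\td\,(1+O(|\nabla h|^2))$, with $\nabla h$ taken at the foot point. Moreover, $|h-x_3|\ge|\td|$ everywhere. Therefore, at each time,
\begin{equation}\label{graphdist}
\int_{\R^3}|q_\ell(\td)-q_\ell(h-x_3)|\le C\int_{\R^2}|\nabla h|^2\le Cs^2 .
\end{equation}

We extend $\td$ to negative times by $\td(t):=\td(0)$. On an interval $(-\tau,s^4)$, we shall use the functions
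\[
v^+:=q_\ell(\td),\qquad v^-:=v^++\widetilde W-m,
\]
where $\widetilde W\le m$ is defined below and equals $m$ outside $B_{4s}$. Before the time $-\tau$, both functions equal $q_\ell(-x_3)$. Defects are counted in $B_{5s^3}$ only, since $v^\pm=q_\ell(-x_3)$ near and outside its boundary.

\step{Step 2: creation of a film}
Let $n$ be the first index with $\vartheta_n\ge8\ell$, and put $\tau:=\tau_{n+1}\le C\ell^{18}$ and $r:=\ell^{21}$. We cover $\{|\td(0)|\le8\ell\}\cap B_{4s}$ by at most $Cs^2/r^2$ balls $B_r(p_j)$ centered on the initial graph. Let $W_j$ be a copy of the function of Lemma~\ref{advance}, started at the time $-\tau$, in Cartesian coordinates whose third component is the signed distance to the tangent plane at $p_j$, positive below it. In $B_{r+1}(p_j)$, this coordinate differs from $\td$ by at most $Cr^2/s\le1$. Take cutoff functions $\zeta_j$ that equal $1$ on $B_r(p_j)$ and vanish outside $B_{r+1}(p_j)$. For $-\tau<t<0$, we set
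\[
\widetilde W:=\max\Bigl\{q_\ell(-\ell-\td),\ O_{3s}(\cdot,0),\ \max_j\bigl(\zeta_j(W_j+m)-m\bigr)\Bigr\}.
\]
During the $i$th stage, $\widetilde W=m$ on $\{\td\le\vartheta_i/2-1\}$. In particular, the defect of $\widetilde W$ needs to be counted only in $\{\td>-3\ell\}\cap B_{4s}$. There are five contributions to the defects of $v^\pm$.
\begin{itemize}
\item Each $W_j$ contributes at most $Cr^2\sum_i\vartheta_i^{-1}\le Cr^2$, because $r$ exceeds all the periods.
\item The cutoff $\zeta_j$ causes a bounded error on a set of volume $Cr\ell^3$ for the time $\tau$. This gives $Cr\ell^{21}=Cr^2$.
\item The time-independent profiles have curvatures $O(1/s)$ on an area $O(s^2)$. They contribute at most $Cs\tau\le Cs^2$.
\item The error term in (R3) contributes at most $Cs^2\sum_i\vartheta_i^{18}e^{-c\vartheta_i}\le Cs^2$.
\item At $t=-\tau$, the function $v^+$ jumps upwards, since $\td\ge-x_3$. The function $v^-$ can jump upwards only in $B_{2s}\cap\{\td\le C\vartheta_0^3\}$. There the jump is at most $q_\ell(\td)+m$, whose integral over this set is at most $Cs^2$.
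\end{itemize}
Summing over $j$, we see that the lower defect of $v^-$ and the upper defect of $v^+$ on $[-\tau,0)$ are at most $Cs^2$.

\step{Step 3: collapse of the cavity}
For $0<t<s^4$, we set
\[
\widetilde W:=\max\{q_\ell(2\ell-\td),\,O_{3s}\}.
\]
Step~2 ends with $\widetilde W=m$ on $\{\td\le3\ell\}$, so the jump at $t=0$ is nonpositive. The error term in (R3) now vanishes. By (R4), (R5) and \eqref{hb}, the two defects are again at most $Cs^2$. After the time $9s^2$, we have $v^-=v^+$.

Finally, put $G^\pm:=v^\pm-q_\ell(-x_3)$ on $(-\tau,s^4)$, extend these functions by zero, and shift the time $s^4$ to $0$. By \eqref{graphdist}, the terms in \eqref{bursteq} that are concentrated at the final time have a total mass of at most $Cs^2$. Replacing $q_\ell$ by $q$ causes errors bounded by $e^{-c\ell}$ times a power of $s$. This proves \eqref{bursteq}. The $L^2$ bound follows from \eqref{hb}, \eqref{graphdist} and $\iint|v^+-v^-|^2\le Cs^5$.
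\end{proof}

\begin{theorem}\label{upper}
Suppose that {\bf (A1)}--{\bf (A3)} hold. There is some $\gamma_1>0$ such that, for all large $L$ and all $s\in[s_0,L^{\gamma_1}]$, some $\bu\in\Uad$ satisfies
\[
M(\bu)\le CL^3/s,\qquad E(\bu)\le CL^3s^3\ln L .
\]
\end{theorem}

\begin{proof}
We place bursts at random points of $\cS$. The exponent $\gamma_1$ is chosen so small that the fixed powers of $s$ occurring below are absorbed by the accompanying negative powers of $L$.

\step{Step 1: the trace of one burst}
Let $R:=L^{1/3}$. We put $k:=0$ for $t<0$ and, for $t>0$,
\[
k(x',t):=\chi_0(4|x'|/R)\,\bigl(\chi_0(4t/R^2)-A\chi(t/R^2)\bigr)\,(e^{t\Delta}\eta)(x').
\]
Here $\chi\ge0$ is a fixed nonzero smooth function supported in $(0,1)$, and $A$ is determined by $\iint k=0$. It is the quotient of two integrals of order $VR^2$, so it is bounded. The standard heat kernel estimates give
\begin{equation}\label{keq}
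(\dt-\Delta)k=\eta\otimes\delta_{t=0}-\bar k,\qquad\iint\bar k=V,\qquad|\bar k|\le CV/R^4,
\end{equation}
as well as $|k|\le Cs$ and, with space-time norms,
\begin{equation}\label{kb}
\begin{gathered}
\|k\|_1\le CVR^2,\qquad\|\nabla k\|_1\le CVR,\qquad\|\nabla^2k\|_1\le Cs^7\ln L,\\
\|k\|_2^2\le CV^2\ln L,\qquad\|\nabla k\|_2^2\le Cs^2 .
\end{gathered}
\end{equation}

\step{Step 2: random superposition}
Let $\{(x_j,t_j)\}$ be a Poisson process on $\cS\cap\{t>2s^4\}$ with intensity $|b|/V$. The expected number of its points is at most $CL^3/s^3$. Let $\epsilon_j:=\operatorname{sign}b(x_j,t_j)$, and let $\pi_j$ be the orthogonal projection onto the tangent plane at $(x_j,t_j)$. Suppose that $F(x',t)$ is radial in $x'$ and supported in $\{|x'|\le R,\ 0\le t\le R^2\}$. For $(p,t)\in\cS$, we put
\[
F_j(p,t):=F(\pi_j(p-x_j),t-t_j)\,1_{\{|p-x_j|\le2R\}} .
\]
On the relevant patch, $b$ varies by $O(R/L^2)$. Written in a smooth orthonormal frame, the map $x_j\mapsto\pi_j(p-x_j)$ is a change of variables with Jacobian $1+O(R/L)$. The formulas for the mean and variance of Poisson sums \cite{LP} therefore give
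\begin{equation}\label{camp}
\begin{gathered}
\mathbb E\sum_j\epsilon_jF_j=\frac{b(p,t)}V\iint F+O\Bigl(\frac{R\|F\|_1}{L^2V}\Bigr)\quad\text{if }t\ge2R^2,\\
\mathbb E\sum_j|F_j|\le\frac{C\|F\|_1}{LV},\qquad\operatorname{Var}\sum_j\epsilon_jF_j=\operatorname{Var}\sum_j|F_j|\le\frac{C\|F\|_2^2}{LV}.
\end{gathered}
\end{equation}
We extend functions from $\cS$ to $D$ by composition with $\Pi$, and define
\[
h:=\sum_j\epsilon_jk_j,\qquad Y:=q\bigl(d+\chi_0(|d|/\sqrt L)\,h\bigr).
\]
By \eqref{kb}, \eqref{camp} and $\iint k=0$,
\begin{equation}\label{h2}
\mathbb E\,h^2\le Cs^3L^{-1}\ln L+CL^{-2/3}1_{\{t<2R^2\}} .
\end{equation}

A parabolic cylinder of radius $4R$ contains a Poisson distributed number of points, with mean $O(L^{1/3})$. By the exponential tail bound, with probability tending to one, at most $L^{2/5}$ summands of $h$ are nonzero at any point. From now on, we restrict all expectations of nonnegative quantities to this event. Then $|h|\le\sqrt L$, and the region $\{|d|\ge2\sqrt L\}$ contributes only exponentially small terms. Integration along the normal lines and \eqref{h2} give
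\begin{equation}\label{YE}
\mathbb E\iint_Q|Y-y_Q|^2\le C+C\,\mathbb E\iint_\cS h^2\le CL^3s^3\ln L .
\end{equation}

For $|d|<2\sqrt L$ and away from the times $t_j$, the relation $\nabla d\cdot\nabla h=0$ implies that
\[
\cP Y=q'(d+h)\,(\dt-\Delta)(d+h)-q''(d+h)|\nabla h|^2 .
\]
On the support of $k_j$, the gradient of $\pi_j\Pi$ is $\pi_j+O(L^{-1/2})$, and $|\nabla^2\Pi|+|\dt\Pi|\le C/L$. By \eqref{keq}, the integral of $|\cP Y|$ along a normal line is thus at most a constant times
\[
\Bigl|b-\sum_j\epsilon_j\bar k_j\Bigr|+L^{-3/2}+\sum_j\bigl(L^{-1/2}|\nabla^2k|+L^{-1}|\nabla k|\bigr)_j+\Bigl(\sum_j|\nabla k|_j\Bigr)^2 .
\]
We apply \eqref{keq}--\eqref{camp}. The first term has the expectation $O(s^{3/2}L^{-7/6})$ for $t\ge2R^2$, and $O(1/L)$ for earlier times. The third has the expectation $O(s^4L^{-3/2}\ln L)$, and the last $O(L^{-4/3}+(Ls)^{-1})$. Hence, apart from the jumps at the times $t_j$, the expected total variation of $\cP Y$ is at most $CL^3/s$.

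\step{Step 3: insertion of the bursts}
We use Cartesian coordinates centered at $(x_j,t_j)$, with $x_3=-\nabla d(x_j,t_j)\cdot(x-x_j)$. In these coordinates, let $\cC_j$ be the cylinder of Lemma~\ref{burst}. Put $G_j^\pm:=G^\pm$ if $\epsilon_j=1$, and $G^\pm_j(x',x_3,t):=-G^\mp(x',-x_3,t)$ if $\epsilon_j=-1$. Since $N$ and $q$ are odd, \eqref{bursteq} holds for $G_j^\pm$ with $\epsilon_j\eta$ in place of $\eta$. We set $v^\pm:=Y+\sum_jG_j^\pm$, so that
\[
\cP v^\pm=\cP Y+\sum_j\cL G_j^\pm-N\Bigl(Y+\sum_jG_j^\pm\Bigr)+N(Y).
\]
We compare this expression with the sum of the inequalities \eqref{bursteq}. Let $h^j$ be $h$ without its $j$th summand. The $j$th burst causes three kinds of errors.
\begin{itemize}
\item On $\cC_j$, we have $h=h^j$ and $|Y-Y_0|\le C(|h^j|+s^6/L)$. This bounds the error made by replacing $Y$ by $Y_0$ in the nonlinear terms.
\item An overlap with another burst causes a bounded error on $\cC_i\cap\cC_j$.
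\item At $t_j$, the function $Y$ jumps from $q(d+h^j)$ to $q(d+h^j+\epsilon_j\eta(\pi_j(\Pi-x_j)))$. In $B_{5s^3}(x_j)$, this jump differs from the one in \eqref{bursteq} by at most $C(|h^j|+s^7/L)$. On the rest of each normal line concerned, its integral is $O(e^{-cs})$ if $|h^j|\le s$, and at most $2ms\le2m|h^j|$ otherwise. The jump in \eqref{bursteq} is exponentially small outside the ball.
\end{itemize}
By the Mecke formula \cite{LP}, the expectation of a sum over $j$ is computed by fixing the $j$th point and letting the other points form the original Poisson process. Then $\mathbb E|h^j|\le Cs^2L^{-1/3}$ by \eqref{h2}, and the expected number of overlaps with $\cC_j$ is at most $Cs^{10}/L$. The expected error per burst is therefore bounded.

Together with Step~2, this shows that the expected lower defect of $v^-$ and the expected upper defect of $v^+$ are at most $CL^3/s+C(L^3/s^3)s^2\le CL^3/s$. In the same way,
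\[
\mathbb E\iint\Bigl|\sum_jG_j^\pm\Bigr|^2\le C(L^3/s^3)\,s^6\ln s\le CL^3s^3\ln L .
\]
By Markov's inequality, some realization obeys these bounds and \eqref{YE} simultaneously, with larger constants. Lemma~\ref{realize} completes the proof.
\end{proof}

\section{The optimal control problem}

We now turn to {\bf (CP)}. An optimal control always means a global minimizer. Both lower bounds below use the fact that points of $\cS$ are removable, at a logarithmic rate, for $L^2$ solutions of the heat equation on $\cS$. The corresponding test functions are constructed in Lemma~\ref{cap}.

\subsection{The sharp interface limit}

\begin{theorem}[Fixed sparsity parameter]\label{T1}
Suppose that {\bf (A1)} and {\bf (A2)} hold, and fix $\alpha>0$. For each $L$, let $\bu^*=(u^*,u_\Gamma^*)$ be an optimal control. Then
\[
\lim_{L\to\infty}L^{-3}\cJ(\bu^*)=\alpha\,c_f\iint_{\cS_1}|b_1| .
\]
Moreover, for every $\Phi\in C^0(\overline{\Omega}_1\times[0,T_1])$ and every $r>0$,
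\begin{gather}
\lim_{L\to\infty}L^{-3}\iint_Qu^*(x,t)\,\Phi(x/L,t/L^2)=c_f\iint_{\cS_1}b_1\Phi,\label{weak}\\
E(\bu^*)+\iint_{\{|d|>r\}}|u^*|+\iint_\Sigma|u_\Gamma^*|=o(L^3).\label{conc}
\end{gather}
\end{theorem}

\begin{proof}
Put $\beta:=\iint_{\cS_1}|b_1|$.

\step{Step 1: upper bound}
Let $\kappa\ge0$ be smooth with compact support and $\int\kappa q'=\sigma$. Since $\kappa-q'$ is orthogonal to $q'$, the equation $-\hat q''+f''(q)\hat q=\kappa-q'$ has a solution that decays exponentially, together with its derivatives. The function $y:=q(d)+\min\{t,1\}\,b\,\hat q(d)$ is the state for a control with
\[
u=b\,\kappa(d)+O\bigl((L^{-2}+L^{-1}1_{\{t<1\}})e^{-c|d|}\bigr),\qquad u_\Gamma=O(e^{-cL}).
\]
This control is admissible for large $L$, and $\cJ(\bu)=\alpha\beta L^3\int\kappa+O(L^2)$. Letting the support of $\kappa$ shrink to $\{0\}$, we obtain
\begin{equation}\label{limsup}
\limsup_{L\to\infty}L^{-3}\cJ(\bu^*)\le\alpha c_f\beta .
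\end{equation}

\step{Step 2: removal of the large deviations}
We drop the asterisk. By \eqref{limsup} and \eqref{apriori}, $M+Z^2\le CL^3$, where the constants may now depend on the fixed $\alpha$. Fix $\delta\in(0,1)$. By the uniform continuity in Lemma~\ref{basic}, the set $D\cap\{|z|>\delta\}$ is covered by $n\le C_\delta L^3$ unit balls of $\R^4$ centered in it. We apply Lemma~\ref{cap} to the projections of their centers, with an arbitrary $\phi_1$ as described there. This gives functions $\theta$ and $\phi$ such that $|z|\le\delta$ on $D\cap\{\theta\ne0\}$.

Let $\zeta$ be a cutoff function of $d/L$ that is supported in $D$ and equals $1$ for $|d|\le r_0L/4$. In $D$, with $q$ and $q'$ evaluated at $d$,
\begin{equation}\label{zeq}
\dt z-\Delta z+f''(q)z=u-q'b-\tfrac12f'''(q)z^2+O(|z|^3).
\end{equation}
Testing by $\phi^2\zeta^2z$ and using \eqref{cap2}, we find that
\[
\iint\phi^2\zeta^2\bigl(|\nabla z|^2+f''(q)z^2\bigr)\le C\delta L^3+o(L^3).
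\]
On each normal line, let $J$ be the Jacobian of the normal coordinates, and put $v:=J^{1/2}\zeta z$. Let $v^\perp$ be the component of $v$ orthogonal to $q'$ in $L^2(\R)$. The operator $-\partial^2+f''(q)$ has the positive ground state $q'$ with eigenvalue $0$, and its essential spectrum starts at $f''(m)>0$. It thus has a spectral gap. Since $|\partial_dJ|+|\partial_d\zeta|\le C/L$, we conclude that
\begin{equation}\label{gap}
\iint_\cS\phi^2\|v^\perp\|^2_{L^2(\R)}\le C\delta L^3+o(L^3).
\end{equation}

\step{Step 3: the balance of forces}
Now we test \eqref{zeq} by $\phi\zeta q'$. As $q'''=f''(q)q'$ and $\nabla\phi\cdot\nabla d=0$, it follows from \eqref{cap3} that the left-hand side is bounded by
\[
CZ\bigl(L+(1+n/\ln L)^{1/2}\bigr)=o(L^3).
\]
The cubic term contributes at most $C\delta L^3$. By oddness, $\int_\R f'''(q)q'^3=0$, whence
\[
\Bigl|\int_\R f'''(q)q'v^2\Bigr|\le C\|v\|_{L^2(\R)}\|v^\perp\|_{L^2(\R)} .
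\]
By \eqref{gap}, the quadratic term therefore contributes at most $C\delta^{1/2}L^3+o(L^3)$. Using \eqref{cap1} for the term $q'b$, we arrive at
\begin{equation}\label{balance}
\limsup_{L\to\infty}\Bigl|L^{-3}\iint\phi\zeta q'u-\sigma\iint_{\cS_1}\phi_1b_1\Bigr|\le C\delta^{1/2},
\end{equation}
where $C$ is independent of $\delta$ and $\phi_1$.

\step{Step 4: conclusion}
We have $|\phi|\le\theta$, and $\theta$ does not depend on $\phi_1$. Letting $\phi_1$ approach $\operatorname{sign}b_1$, we obtain
\[
\liminf_{L\to\infty}L^{-3}\iint\theta\zeta q'|u|\ge\sigma\beta-C\delta^{1/2}.
\]
Since $q'\le q'(0)$ and $\delta$ is arbitrary, this gives the lower bound matching \eqref{limsup}. Subtracting the two estimates, we also see that
\begin{equation}\label{slack}
\limsup_{L\to\infty}L^{-3}\Bigl(E+\iint_\Sigma|u_\Gamma|+\iint_Q\bigl(q'(0)-\theta\zeta q'(d)\bigr)|u|\Bigr)\le C\delta^{1/2}.
\end{equation}
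As the maximum of $q'$ is strict, \eqref{conc} follows. Hence every weak limit of the rescaled measures in \eqref{weak} is carried by $\cS_1$. By \eqref{balance} and \eqref{slack}, it has the density $c_fb_1$ for $0<t<T_1$. Its total variation is at most $c_f\beta$, so it has no mass at $t=0$ or $t=T_1$. This proves \eqref{weak}.
\end{proof}

\subsection{A lower bound for all admissible controls}

The next result shows that Theorem~\ref{upper} cannot be improved in the indicated range of $s$.

\begin{theorem}\label{T2}
Suppose that {\bf (A1)} and {\bf (A2)} hold. There is some $\delta_0>0$ such that, for all large $L$, all $s$ with
\begin{equation}\label{range}
(\ln L)^{9/8}\le s\le L^{1/300},
\end{equation}
and all $\bu\in\Uad$, we have $M(\bu)>\delta_0L^3/s$ or $E(\bu)>\delta_0L^3s^3\ln L$.
\end{theorem}

\begin{proof}
By \eqref{range}, $e^{-cs}$ is smaller than any power of $1/L$. The energy density away from the target, $\hat e:=e\,1_{\{|d|\ge s/8\}}$, is bounded by $C(z^2+|\nabla z|^2+e^{-cs})$. Hence
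\begin{equation}\label{ehat}
\iint_D\hat e\le C(Z^2+1).
\end{equation}

\step{Step 1: a moment identity}
Fix $\phi_1$ as in Lemma~\ref{cap} with $\iint_{\cS_1}\phi_1b_1>0$. Let $\phi$ be the function associated there with any $n\le L^3$ points. We claim that every admissible control with $Z^2\le L^3s^4$ satisfies
\begin{equation}\label{moment}
cL^3\le\frac Cs\iint_{\{s\le|d|\le2s\}}|\phi|\,e+CsM+CZ\Bigl(\frac n{\ln L}\Bigr)^{1/2}.
\end{equation}

Choose an odd smooth function $\psi$ with $\psi(r)=r$ on $[0,s]$, which is constant on $[2s,r_0L/4]$ and vanishes for $r\ge r_0L/3$. We can arrange that $|\psi|\le C\min\{|r|,s\}$ and $|\psi'|\le C$, that $|\psi''|\le C/s$ for $s\le|r|\le2s$, and that $|\psi''|\le Cs/L^2$ elsewhere. We insert $\Phi=\phi\,\psi(d)$ into \eqref{brakke} and integrate over $(0,T)$. The result is $I_1+\dots+I_5=0$, where
\begin{align*}
I_1&=\iint\phi\psi'b\,e,\qquad I_2=\iint\phi\psi''\bigl((\partial_dy)^2-e\bigr),\qquad I_3=\iint\psi\,(\dt\phi-\Delta\phi)\,e,\\
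I_4&=\iint\Bigl(\phi\psi'\,\nabla^2d(\nabla y,\nabla y)+2\psi'\,(\nabla\phi\cdot\nabla y)\,\partial_dy+\psi\,\nabla^2\phi(\nabla y,\nabla y)\Bigr),\\
I_5&=-\iint\bigl(\Phi\,w\,\dt y+u\nabla y\cdot\nabla\Phi\bigr).
\end{align*}
In $D$, we have $\nabla y=q'\nabla d+\nabla z$ and
\[
e=q'^2+O\bigl(q'(|z|+|\nabla z|)\bigr)+O(z^2+|\nabla z|^2).
\]
Using \eqref{cap1}, we obtain $I_1=\sigma L^3\iint_{\cS_1}\phi_1b_1+o(L^3)$. By \eqref{ehat}, $|I_2|$ is bounded by the first term on the right-hand side of \eqref{moment}, up to $o(L^3)$. By \eqref{apriori}, $|I_5|\le CsM+o(L^3)$.

In $I_3$ and $I_4$, we sort the terms by their order in $z$. Recall that $\nabla\phi\cdot\nabla d=0$ and $\nabla^2d\,\nabla d=0$, which imply $\nabla^2\phi(\nabla d,\nabla d)=0$. Hence $I_4$ has no term of order zero. With $F:=\psi q'^2$, the term of order zero in $I_3$ is
\[
\iint F(d)(\dt\phi-\Delta\phi)=-\iint\phi\,\dt d\;\nabla d\cdot\nabla F(d)=\iint\phi\,F(d)\operatorname{div}(\dt d\,\nabla d)=O(L^2).
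\]
The only linear term that contains $\nabla\phi$ is
\[
2\iint\psi'q'\,\nabla\phi\cdot\nabla z=-2\iint\psi'q'\,z\,\Delta\phi .
\]
By \eqref{cap3}, all linear terms are therefore bounded by
\[
C\iint(1+|d|)\,q'(d)\,K\,(|z|+|\nabla z|)\le CZ(1+n/\ln L)^{1/2}.
\]
By \eqref{cap2}, the quadratic terms are at most $CsL^{-1/16}Z^2=o(L^3)$. All terms $o(L^3)$ are uniform in $s$ and can be absorbed. This proves \eqref{moment}.

\step{Step 2: removal of the large bursts}
Suppose that $M\le\delta_0L^3/s$ and $E\le\delta_0L^3s^3\ln L$. For large $L$, \eqref{apriori} gives
\[
\iint_Da\le C\delta_0L^3/s,\qquad Z^2\le C\delta_0L^3s^3\ln L\le L^3s^4 .
\]
We cover the part of $\{|d|\le2s\}$ that lies over the time support of $\phi$ by cylinders $Q_0$ as in Lemma~\ref{quiet}, in such a way that the larger cylinders $Q_0^*$ have bounded overlap. We call $Q_0$ bad if it violates \eqref{good}. By \eqref{ehat}, the number of bad cylinders is
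\[
n\le C\delta_0L^3s^{-3}+CL^3s^{-4}\le C\delta_0L^3s^{-3}.
\]
We use their base points to define $\phi$, which then vanishes on all of them. Summing \eqref{quieteq} over the remaining cylinders, we obtain
\[
\iint_{\{s\le|d|\le2s\}}|\phi|\,e\le Cs^2\iint_Da+Cs^{-10}\iint_D\hat e\le C\delta_0sL^3 .
\]
Each term on the right-hand side of \eqref{moment} is now at most $C\delta_0L^3$, with $C$ independent of $\delta_0$. For small $\delta_0$, this is a contradiction.
\end{proof}

\subsection{Dependence on the sparsity parameter}

\begin{theorem}[Decay law]\label{T3}
Suppose that {\bf (A1)}--{\bf (A3)} hold. There are positive constants $\gamma,c,C,L_0$ such that the following is true for $L\ge L_0$.
\begin{enumerate}
\item[(i)] If $\ln L\le\alpha\le L^\gamma$, then $\min\cJ\le CL^3\alpha^{3/4}(\ln L)^{1/4}$.
\item[(ii)] If $(\ln L)^6\le\alpha\le L^\gamma$, then every optimal control satisfies
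\[
\cJ(\bu^*)\asymp E(\bu^*)\asymp L^3\alpha^{3/4}(\ln L)^{1/4},\qquad M(\bu^*)\asymp L^3\Bigl(\frac{\ln L}\alpha\Bigr)^{1/4}.
\]
\item[(iii)] In the range of (ii), every optimal state $y^*$ satisfies $|y^*-y_Q|\ge c$ at some point where $|d|\ge c\,(\alpha/\ln L)^{1/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma:=\min\{\gamma_1,1/300\}$ and $s_*:=(\alpha/\ln L)^{1/4}$, so that
\[
\alpha/s_*=s_*^3\ln L=\alpha^{3/4}(\ln L)^{1/4}.
\]
We have $\cJ\le\frac12E+(\alpha+\nu\rho/2)M$. Hence (i) follows from Theorem~\ref{upper} with $s=\max\{s_0,s_*\}$. In particular,
\begin{equation}\label{ME}
M(\bu^*)\le CL^3/s_*,\qquad E(\bu^*)\le CL^3s_*^3\ln L .
\end{equation}

In the range of (ii), $s_*\ge(\ln L)^{5/4}$, and every fixed positive multiple of $s_*$ satisfies \eqref{range} for large $L$. If $s$ is a small multiple of $s_*$, then \eqref{ME} excludes the first alternative of Theorem~\ref{T2}, and we obtain the lower bound for $E$. If $s$ is a large multiple of $s_*$, then \eqref{ME} excludes the second alternative, and we obtain the lower bound for $M$. This proves (ii).

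For (iii), we take $s=\delta s_*$ with a small fixed $\delta>0$. Then $Z^2\le L^3s^4$ for large $L$, and $sM\le C\delta L^3$. Thus \eqref{moment} with $n=0$ gives
\[
\iint_{\{s\le|d|\le2s\}}e\ge csL^3 .
\]
Suppose that $|z|\le\delta_1/2$ on $\{s/2<|d|<3s\}$, with $\delta_1$ from Lemma~\ref{static}. Part (i) of that lemma, \eqref{apriori} and \eqref{ehat} would then bound the same integral by $C(M+L^2)+Cs^{-6}L^3=o(L^3)$, which is impossible.
\end{proof}

\begin{remark}
By (i), $\min\cJ/(\alpha L^3)\to0$ whenever $\alpha/\ln L\to\infty$ and $\alpha\le L^\gamma$. Thus, under {\bf (A3)}, the limit in Theorem~\ref{T1} is not uniform in $\alpha$. We have not proved a matching lower bound for unbounded $\alpha$ below $(\ln L)^6$, and we have not optimized $\gamma$. Sparsity is measured here by mass. In the range of (ii), the support of an optimal control has measure at least $cL^3(\ln L/\alpha)^{1/4}$, and the set where its modulus exceeds $r>0$ has measure at most $Cr^{-1}L^3(\ln L/\alpha)^{1/4}$. We do not claim an upper bound for the measure of the whole support.
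\end{remark}

\section{Appendix}

Throughout this section, $\omega:=L^{1/20}$. The first lemma is a parabolic version of the classical logarithmic cutoff.

\begin{lemma}\label{cap}
Let $(x_i,t_i)\in\cS$, $1\le i\le n$. There is a smooth function $\theta:D\to[0,1]$, constant along the normal lines, that vanishes wherever $|\Pi-x_i|\le4\omega$ and $|t-t_i|\le\omega^2$ for some $i$, and satisfies
\begin{equation}\label{cap1}
|\cS\cap\{\theta\ne1\}|\le CnL^{1/2}\ln L .
\end{equation}
Let $\phi_1$ be a fixed smooth function on $\cS_1$ with $|\phi_1|\le1$ that vanishes near $t=0$ and $t=T_1$. Then $\phi:=\theta\,\phi_1(\Pi/L,t/L^2)$ satisfies, with constants depending on $\phi_1$,
\begin{gather}
|\nabla\phi|^2+|\dt\phi|+|\nabla^2\phi|\le CL^{-1/8},\label{cap2}\\
|\dt\phi|+|\nabla^2\phi|\le K(\Pi,t)\quad\text{for some $K$ with}\quad\iint_\cS K^2\le C\Bigl(1+\frac n{\ln L}\Bigr).\label{cap3}
\end{gather}
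\end{lemma}

\begin{proof}
For $n=0$, take $\theta=1$. Otherwise, let
\[
U(x,t):=\sum_i\bigl(1+|x-x_i|^4+(t-t_i)^2\bigr)^{-1}.
\]
Each summand, and hence $U$ itself, satisfies $|\nabla U|\le CU^{5/4}$ and $|\dt U|+|\nabla^2U|\le CU^{3/2}$. The surfaces have quadratic area growth, so $\iint_\cS U\le Cn\ln L$. Let $\Theta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. We put
\[
\theta:=\Theta\bigl(-\ln U(\Pi,t)/\ln L\bigr).
\]
Near the given points, $U\ge c\omega^{-4}\ge L^{-1/4}$, so that $\theta=0$. Chebyshev's inequality gives \eqref{cap1}. The derivatives of $\theta$ vanish unless $L^{-1/2}\le U\le L^{-1/4}$, and in this case
\[
|\nabla\theta|\le CU^{1/4}/\ln L,\qquad|\dt\theta|+|\nabla^2\theta|\le CU^{1/2}/\ln L .
\]
This yields \eqref{cap2}, and \eqref{cap3} with $K=C(L^{-2}+U^{1/2}/\ln L)$.
\end{proof}

The remaining two lemmas concern an arbitrary admissible state, and $s$ satisfies \eqref{range}. They are clearing-out results in the spirit of Brakke \cite{Br} and Ilmanen \cite{Il}. The first uses a diffuse form of Simon's monotonicity identity \cite{Si}; see also \cite{RS}.

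\begin{lemma}\label{static}
There are $\delta_1,\varepsilon_0>0$ such that the following holds for almost every $t$. Let $U$ be an open subset of the time slice of $D$, and let $U_r:=\{x\in U:\operatorname{dist}(x,\partial U)>r\}$.
\begin{enumerate}
\item[(i)] If $\bigl||y|-m\bigr|\le\delta_1$ on $U_{s/8}$, then $\int_{U_{s/4}}e\le C\int_Ua+Cs^{-10}\int_Ue$.
\item[(ii)] If $\int_Ue\le\varepsilon_0s^2$, then $\int_{U_{s/4}}e\le Cs^2\int_Ua+Cs^{-10}\int_Ue$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $\delta_1$ such that $f''\ge c$ within the distance $\delta_1$ of $\pm m$. On $U_{s/8}$, the function $v:=y-m\operatorname{sign}y$ satisfies $\nabla v=\nabla y$, $f'(y)v\ge cv^2$ and $e\asymp v^2+|\nabla v|^2$. Let $\chi$ be a Lipschitz cutoff function that equals $1$ on $U_{s/4}$, vanishes outside $U_{s/8}$, and satisfies $|\nabla\chi|\le C/s$. Testing the definition of $w$ by $\chi^{10}v$, we obtain
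\[
\int\chi^{10}e\le C\int_Uw^2+Cs^{-1}\int\chi^9e .
\]
Since $Cs^{-1}\chi^9\le\frac12\chi^{10}+C's^{-10}$, the claim follows.

(ii) If $\int_Ua>\varepsilon_0$, there is nothing to prove. Otherwise, let $x_0\in U_{s/8}$, and put
\[
R:=s/8,\qquad r:=|x-x_0|,\qquad\varrho:=\bigl(\max\{r,1\}^{-2}-R^{-2}\bigr)^+ .
\]
Testing \eqref{stress} by $\varrho\,(x-x_0)$ gives
\[
2\int_{B_1(x_0)}e+2\int_{\{1<r<R\}}\frac{(\partial_ry)^2}{r^2}=\frac2{R^2}\int_{B_R(x_0)}e+\int\varrho\,\xi+\int\varrho\,r\,w\,\partial_ry .
\]
By Young's inequality, the last term is at most half of the left-hand side plus $C\int_Uw^2$. Hence $\int_{B_1(x_0)}e\le C\varepsilon_0$. Since $|\nabla y|\le C$, this implies $\bigl||y(x_0)|-m\bigr|\le\delta_1$ if $\varepsilon_0$ is small. Thus (i) applies.
\end{proof}

\begin{lemma}\label{quiet}
For $(x_0,t_0)\in\cS$ with $t_0\ge2\omega^2$, let
\[
Q_0:=B_\omega(x_0)\times(t_0-\omega^2,t_0),\qquad Q_0^*:=B_{3\omega}(x_0)\times(t_0-2\omega^2,t_0),
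\]
and recall that $\hat e=e\,1_{\{|d|\ge s/8\}}$. There is some $\varepsilon_1>0$ such that, for large $L$, the conditions
\begin{equation}\label{good}
\iint_{Q_0^*}a\le\varepsilon_1s^2,\qquad\iint_{Q_0^*}\hat e\le s^8
\end{equation}
imply that
\begin{equation}\label{quieteq}
\iint_{Q_0\cap\{|d|\ge s\}}e\le Cs^2\iint_{Q_0^*}a+Cs^{-10}\iint_{Q_0^*}\hat e .
\end{equation}
\end{lemma}

\begin{proof}
All balls are centered at $x_0$. Note that $s^{15}\le\omega$. By averaging, we find a time $t_1\in(t_0-2\omega^2,t_0-\omega^2)$ and a radius $r\in(\omega+s,2\omega)$ such that, with the shell $A:=B_{r+s}\setminus B_{r-s}$,
\[
\int_{B_{3\omega}}\hat e(t_1)\le s^8/\omega^2,\qquad\int_{t_1}^{t_0}\!\!\int_A\hat e\le Cs^9/\omega .
\]
Let $\zeta$ be a cutoff function at the scale $s$ that equals $1$ on $B_r$ and vanishes outside $B_{r+s}$. Fix a smooth nondecreasing function $\Psi_1$ that vanishes on $[0,1/8]$, is convex on $[0,1]$ and constant on $[2,\infty)$, and satisfies $\Psi_1(1/2)=1$. We put
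\[
\Psi(d):=s\,\Psi_1(|d|/s),\qquad X(t):=\int\zeta\,\Psi(d)\,e .
\]
In \eqref{brakke} with $\Phi=\zeta\Psi(d)$, the leading term is $-\zeta\Psi''(e-(\partial_dy)^2)$. Since $e-(\partial_dy)^2\ge-\xi$, it is at most $C\xi^+/s$ where $\Psi''\ge0$. Where $\Psi''<0$, we have $|d|\ge s$, and the term is at most $Ce/s$. Consequently,
\begin{equation}\label{Xp}
X'\le Cs\int_{B_{3\omega}}a+\frac Cs\int_{B_{r-s}\cap\{|d|\ge s\}}e+\frac Cs\int_A\hat e+\frac CL\int_{B_{3\omega}}\hat e .
\end{equation}

The function $X$ is continuous, and $X(t_1)\le1$. As long as $X(t)\le\varepsilon_0s^3$, Lemma~\ref{static}(ii) applies to $U=B_r\cap\{|d|>s/2\}$ and yields
\begin{equation}\label{slice}
\int_{B_{r-s}\cap\{|d|\ge s\}}e\le Cs^2\int_{B_{3\omega}}a+Cs^{-10}\int_{B_{3\omega}}\hat e .
\end{equation}
We insert this into \eqref{Xp}, integrate, and use \eqref{good}. The result is $X(t)\le C\varepsilon_1s^3+C$, which is less than $\varepsilon_0s^3/2$ if $\varepsilon_1$ is small and $L$ is large. Hence $X$ never reaches $\varepsilon_0s^3$ on $[t_1,t_0]$. Thus \eqref{slice} holds almost everywhere in this interval, and its integration gives \eqref{quieteq}.
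\end{proof}

\end{document}
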